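# How Many Non-Actively Chosen Comparisons Does Low-Rank Ranking Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Rajkumar and Agarwal (2016) showed that $n$ items can be ranked from few non-actively chosen pairs when preferences are transitive and their log-odds form an incoherent low-rank matrix. We determine how many comparisons this takes when the condition number is unrestricted. Let $r$ bound rank times incoherence, let the log-odds have magnitude at least $\Delta$, and let all win probabilities be at least $p$. For a target error $\epsilon\ge n^{-2}$, put $J=\min\{n,1/\epsilon\}$. Up to logarithmic factors, the minimax number of comparisons is
$$\frac1{\Delta^2}\min\Big\{nJ,\ \frac{nr+\sqrt{nJr^3}}{p}\Big\}.$$
A polynomial-time algorithm attains this bound for every $r$. The lower bound holds when $n$ is a power of two and both $r$ and $J$ exceed a polylogarithmic threshold. In that range, exact ranking costs $\min\{n^2,nr^{3/2}/p\}/\Delta^2$, although the model has only $O(nr)$ parameters. We also show that uniformly random pairs need order $nr^2/(p\Delta^2)$ comparisons for exact ranking, up to logarithms, when $r$ lies between that threshold and $e^{c\sqrt{\log n}}$ and $\Delta,p\ge1/r$.

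**Keywords:** Ranking; pairwise comparisons; low-rank matrices; minimax lower bounds.

## 1. Introduction

Suppose that item $i$ beats item $j$ with an unknown probability $P_{ij}$, and that all comparisons must be scheduled before any outcome is seen. We want a ranking that misorders at most an $\epsilon$ fraction of the pairs. How many comparisons can be saved if the log-odds matrix has low rank?

Rajkumar and Agarwal (2016) introduced this model and gave an algorithm, LRPR, based on matrix completion. For the logit link, with bounded incoherence and condition number, their Theorem 13 asks for at least order $nr\log n$ random pairs and order $r\log n/(p^2\Delta^2\epsilon)$ comparisons per pair. They attributed the dependence on the smallest probability $p$ to the fact that LRPR estimates the entries of $\mathbf P$, and asked whether it can be improved.

Sharp rates are known for some related problems. With transitivity and a margin but no rank constraint, the rate for random pairs is $n/(\epsilon\Delta^2)$ (Mao et al., 2018). Chen et al. (2022) give sharp ranking rates for the Bradley-Terry-Luce model with regularly spaced scores. Minimax rates in Frobenius norm are known for matrix completion (Negahban and Wainwright, 2012) and for log-odds matrices of small nuclear norm (Lee and Chen, 2026).

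Accurate ranking depends on a small set of entries, so it is closer to entrywise estimation. The entrywise bounds of Abbe et al. (2020) and Stojanovic et al. (2023) involve the condition number. Tran and Vu (2025) remove it for rank at most $\log^2n$, with a sampling rate cubic in the rank. These results do not identify the optimal dependence on $r$ for ranking.

We find that counting parameters gives the wrong answer. A rank-$r$ component whose typical entry is $\Delta/\sqrt r$ can contribute $\Delta$ on the few pairs that decide the ranking. Recovering such an entry from the others amounts to estimating the inner product of two noisy $r$-dimensional vectors. The product of the two noises produces the exponent $3/2$.

**Table 1:** Total number of comparisons, multiplied by $\Delta^2$, with logarithms omitted.

| Result | Design | Bound | Conditions |
|---|---|---|---|
| Rajkumar and Agarwal (2016) | Random pairs | Uses at least $nr^2/(p^2\epsilon)$ | Grows with the condition number |
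| Theorem 6 | Anchors and pivots | $\min\{nJ,(nr+\sqrt{nJr^3})/p\}$ suffices | All $r$ |
| Theorem 7 | Any non-active design | The same is necessary | $n$ a power of two; $r,J\ge$ polylog |
| Theorem 9 | Random pairs | $nr^2/p$ is necessary for exact ranking | Also $r\le e^{c\sqrt{\log n}}$ and $\Delta,p\ge1/r$ |

### 1.1. Summary of Contributions

Under the conditions in Table 1, we prove the following.

- We find the minimax number of comparisons up to logarithms. For exact ranking, low rank stops reducing it at $r\approx(pn)^{2/3}$.
- We answer the question about $p$. With order $nJ$ distinct pairs, no dependence on $p$ is needed. With a small constant times that many, a factor $1/p$ is unavoidable.
- We show that uniformly random pairs can lose a factor of about $\sqrt r$ against the best non-active design.

### 1.2. Organization

Section 2 gives definitions and tools. Section 3 constructs the hard preference matrices, and Section 4 describes the algorithm. Section 5 states the main results. Proofs are in the appendices.

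## 2. Preliminaries and Background

### 2.1. Problem Setup

A preference matrix $\mathbf P$ satisfies $P_{ij}+P_{ji}=1$. Write $i\succ j$ if $P_{ij}>\frac12$, and call $\mathbf P$ *transitive* if $\succ$ is transitive. Its log-odds matrix $\mathbf M$, with $M_{ij}=\log(P_{ij}/P_{ji})$, is skew-symmetric. Let $\mathrm{dis}(\widehat\sigma,\mathbf P)$ be the fraction of the $\binom n2$ pairs on which a ranking $\widehat\sigma$ disagrees with $\succ$.

A *non-active algorithm* draws a list of at most $N$ pairs, with arbitrary repetitions. It then observes one independent comparison for each entry of the list and outputs a ranking.

Throughout, $n$ exceeds an absolute constant, $1\le r\le n$, $\Delta,p\in(0,\frac1{100}]$ and $n^{-2}\le\epsilon\le1$. We write
$$\ell=\log\frac n{p\Delta},\qquad J=\min\{n,1/\epsilon\},\qquad \Phi=\min\Big\{nJ,\ \frac{nr+\sqrt{nJr^3}}p\Big\}.$$
The letters $c,C$ denote positive absolute constants that may change from line to line.

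### 2.2. The Class of Preference Matrices

For a subspace $V\subseteq\mathbb R^n$ with orthogonal projection $\Pi_V$, put $\mathrm{lev}(V)=n\max_i\|\Pi_Ve_i\|^2$. This quantity is monotone in $V$ and is at least $\dim V$.

**Definition 1** *The class $\mathcal C=\mathcal C_n(r,\Delta,p)$ consists of the transitive $\mathbf P$ such that $|M_{ij}|\ge\Delta$ and $P_{ij}\ge p$ for all $i\ne j$, and $\mathrm{lev}(\mathrm{col}\,\mathbf M)\le r$.*

In terms of the usual incoherence parameter $\mu_0$, the last condition says that $\mu_0\cdot\mathrm{rank}(\mathbf M)\le r$.

**Definition 2** *$N^*(\epsilon)$ is the least $N$ for which some non-active algorithm has $\mathbb E\,\mathrm{dis}(\widehat\sigma,\mathbf P)\le\epsilon$ for all $\mathbf P\in\mathcal C$.*

### 2.3. Probabilistic Tools

Besides scalar concentration bounds and basic information inequalities, we use four facts.

**(F1)** An $s\times s'$ standard Gaussian matrix with $s\ge s'$ has all singular values within $\sqrt{s'}+x$ of $\sqrt s$, except with probability $2e^{-x^2/2}$. For any $s,s'$, if row $l$ is multiplied by $\sqrt{\lambda_l}$, the operator norm is at most $\sqrt{\sum_l\lambda_l}+(\sqrt{s'}+x)\sqrt{\max_l\lambda_l}$, except with probability $e^{-x^2/2}$ (Davidson and Szarek, 2001; Vershynin, 2018).

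**(F2)** An $h\times h$ matrix with independent centered entries bounded by $\eta$ has operator norm at most $C\eta\sqrt h$, except with probability $2e^{-h}$ (Vershynin, 2018).

**(F3)** If $\phi_1,\dots,\phi_h$ are i.i.d. with $\mathbb E\phi\phi^\top=I$ and $\|\phi\|^2\le r$, then $\frac1h\sum_s\phi_s\phi_s^\top\succeq\frac12I$, except with probability $re^{-h/(8r)}$ (Tropp, 2012).

**(F4)** Let $\mu$ be uniform on the unit sphere of $\mathbb R^\rho$, $\rho\ge3$. Every law $\mu'$ on the sphere has a coupling $(\theta',\theta)$ with $\mu$ such that $\mathbb E\|\theta'-\theta\|^2\le2\,\mathrm{KL}(\mu'\|\mu)/(\rho-2)$ (Otto and Villani, 2000).

## 3. Hard Low-Rank Preferences

Alon et al. (2013) showed that the approximate rank of the $s\times s$ triangular sign matrix lies between $\Omega(\log^2s)$ and $O(\log^3s)$. We need a Fourier version of their upper bound. For odd $\alpha$ modulo $2s$, put $\chi_\alpha(x)=e^{\mathrm i\pi\alpha x/s}$. These $s$ functions are orthogonal on $[s]$.

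**Lemma 3** *For $s\ge2$ and $\eta\in(0,\frac14]$, there is a real skew-symmetric $s\times s$ matrix $S$ with $|S(x,y)-1|\le\eta$ for $x<y$. Its columns lie in the span of a conjugation-closed set of at most $C\eta^{-2}\log^3s$ functions $\chi_\alpha$.*

Let $n=Gw$ with $w$ even and $\min\{r,G\}\ge C\ell^5$. Arrange the items in $G$ groups of size $w$, so that item $i=(k,x)$ has group $k(i)=k$. Put $B=\log\frac{1-p}p$.

Take $S^{\rm out}$ from Lemma 3 with $(s,\eta)=(G,\frac1{2B})$, and $S^{\rm in}$ with $(s,\eta)=(w,\frac14)$. Choose an odd frequency $\beta$ not used by $S^{\rm out}$, and set
$$M^0_{(k,x),(l,y)}=(B-2)S^{\rm out}(k,l)+2\Delta\cos\frac{\pi\beta(k-l)}G\,S^{\rm in}(x,y).$$
This known matrix makes upsets between different groups rare.

The order within each group is set by a hidden component. Let
$$\rho=\Big\lfloor\frac{\min\{r,G\}}{500}\Big\rfloor,\qquad a=\frac{8\Delta}\rho,\qquad b=\frac\Delta{24\sqrt{\rho\ell}}.$$
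Draw independent $\mathcal N(0,I_\rho)$ vectors $g_k,f_k$ for each group and $z_i$ for each item. Define
$$X_{ij}=a\,u_iv_j\langle g_{k(i)},g_{k(j)}\rangle+b\langle z_i,f_{k(j)}\rangle,\qquad \mathbf M=\mathbf M^0+\mathbf X-\mathbf X^\top.\tag{1}$$
We use two choices of $u$ and $v$.

- **Family I.** Split each group into fixed couples. The members of a couple get $u$-values $\xi$ and $-\xi$, with an independent uniform sign $\xi$ for each couple. All $v_i$ equal $1$. The *planted order* sorts by group, then by decreasing $u_i$, then by $x$.
- **Family II.** Here $w=2$. Item $(k,1)$ has $(u,v)=(\xi_k,0)$ and item $(k,2)$ has $(u,v)=(0,1)$, with independent uniform signs $\xi_k$. The planted order sorts by group and puts $(k,1)$ first exactly when $\xi_k=1$.

The second term of $X_{ij}$ is a mask. It prevents a design from learning the signs by concentrating on a few opponents.

**Proposition 4** *In either family, with probability at least $1-n^{-3}$, the matrix $\mathbf M$ defines a member of $\mathcal C$ whose order is the planted order. On this event $\mathbf M$ has rank between $\rho$ and $5\rho$, and incoherence $\mu_0\le456$.*

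It is easier to analyze the following *Gaussian experiment*. Put $q=\min\{1,e^{5-B}\}\le150p$ and $\sigma^2=1/(24\ell)$. A scheduled comparison of $i$ and $j$ is always kept if they share a group. Otherwise it is kept independently with probability $q$. A kept comparison returns two *readings*, $X_{ij}$ and $X_{ji}$, each with independent $\mathcal N(0,\sigma^2)$ noise. The learner sees the readings, the kept set and the position $(k,x)$ of every item.

**Lemma 5** *Suppose a non-active algorithm makes at most $e^{3\ell}$ comparisons and has expected error at most $\epsilon$ on $\mathcal C$. Then, in the Gaussian experiment with the same design, some estimator has expected error at most $\epsilon+2n^{-3}$ relative to the planted order.*

Reductions between Bernoulli and Gaussian observations are a standard device; see Ma and Wu (2015) for one in the opposite direction.

## 4. Anchor-Pivot Ranking Algorithm

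The algorithm locates each item relative to about $4J$ random *pivots*. It either compares items with pivots directly or predicts those comparisons through a set of *anchors*. The predictor is a regularized skeleton decomposition (Chiu and Demanet, 2013); anchors with noisy entries were also used by Shah et al. (2020). The pivots are measured more accurately than the other items, so that the product of the two errors is small.

To *measure $M_{ij}$ with $K$ comparisons*, make $K$ fresh comparisons, count the wins $S$ of $i$, and return $H_S-H_{K-S}$, where $H_s=\sum_{j\le s}1/j$. If $i=j$, return $0$.

> **Algorithm 1: Anchor-Pivot Ranking**
>
> **Parameters:** $r,\Delta,p,\epsilon$, and a large absolute constant $C_1$.
>
> 1. Draw a uniformly random set $Q$ of $\min\{n,\lceil4J\rceil\}$ pivots.
> 2. If $\Phi=nJ$, compare each item with each pivot $\lceil C_1\ell/\Delta^2\rceil$ times, and declare the majority winner.
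> 3. Otherwise draw $h=\lceil48r\ell\rceil$ anchors $i_1,\dots,i_h$ uniformly with replacement, and put $\Lambda=C_1\ell/(p\Delta^2)$.
>    - Measure every $M_{i_si_{s'}}$ with $K_0=\lceil\Lambda r\rceil$ comparisons. Divide by $h$ to form $\widehat A$.
>    - For each item $i$, measure $(M_{ii_s})_s$ with $K_1=\lceil\Lambda(1+\sqrt{rJ/n})\rceil$ comparisons per entry. Divide by $\sqrt h$ to form $\widehat x_i$.
>    - For each pivot $j$, measure $(M_{i_sj})_s$ with $K_2=\lceil\Lambda\sqrt{rn/J}\rceil$ comparisons per entry. Divide by $\sqrt h$ to form $\widehat y_j$.
>    - Discard the singular values of $\widehat A$ below $\tau=\Delta/(40r)$, and let $W$ be the pseudoinverse of the result.
>    - For $i\ne j$, declare that $i$ beats pivot $j$ if $\widehat x_i^\top W\widehat y_j>0$.
>
> **Output:** The items sorted by the number of pivots they beat.

## 5. Analysis

### 5.1. The Optimal Number of Comparisons

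**Theorem 6 (Upper bound)** *Algorithm 1 is non-active, makes at most $C\ell^3\Phi/\Delta^2$ comparisons, and has expected error at most $\epsilon$ on $\mathcal C$. It uses $O(nJ)$ distinct pairs in Step 2, or $O(nr\ell)$ in Step 3. If $\epsilon\le1/n$, its output is exactly correct with probability at least $1-n^{-3}$.*

**Theorem 7 (Lower bound for every non-active design)** *Let $n$ be a power of two and $\min\{r,J\}\ge C\ell^5$.*

*Part 1. $N^*(\epsilon)\ge c\,\Phi/(\ell^2\Delta^2)$.*

*Part 2. A non-active algorithm that uses at most $cnJ$ distinct pairs and has expected error at most $\epsilon$ on $\mathcal C$ needs at least $cn\min\{r,J\}/(\ell p\Delta^2)$ comparisons.*

Taking $J=n$ gives the following.

**Corollary 8 (Exact ranking)** *Let $n$ be a power of two, $r\ge C\ell^5$ and $n^{-2}\le\epsilon\le1/n$. Up to powers of $\ell$,*
$$N^*(\epsilon)\asymp\frac n{\Delta^2}\min\Big\{n,\frac{r^{3/2}}p\Big\}.$$

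**Remark 1** Part 2 shows that the growth of the cost as $p$ decreases belongs to the problem, whatever algorithm is used. With fewer than $cnJ$ pairs, most items never meet another member of their group. Their order must be inferred from distant opponents, and almost all the information in those comparisons comes from rare upsets.

### 5.2. The Cost of Uniformly Random Pairs

The next result concerns the design used by LRPR, with an arbitrary estimator.

**Theorem 9 (Lower bound for random pairs)** *Let $n$ be a power of two and $t\ge1$ an integer. Suppose $C\ell^5\le r\le n^{1/(20t)}$ and $\Delta,p\ge1/r$. Draw $m$ distinct pairs uniformly and compare each $K$ times. If some estimator has expected error at most $1/(8n)$ on $\mathcal C$, then*
$$mK\ge c\,\frac{n\,r^{2-1/t}}{\ell\,p\,\Delta^2}.$$

The constants do not depend on $t$. When $r\le e^{c\sqrt{\log n}}$, we may take $t=\lceil\log r\rceil$ and obtain the exponent $2$. Taking $t=3$ and $r=n^{1/60}$ gives a gap, polynomial in $n$, between random pairs and Algorithm 1.

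## 6. Conclusion

For incoherent transitive preferences under the logit link, we have found the optimal number of non-active comparisons up to logarithms, once $r$ and $J$ exceed a polylogarithmic threshold and $n$ is a power of two. The lower bounds do not cover constant rank, and the hard matrices are not required to be well conditioned. The optimal rates under either restriction are left open, as is an upper bound matching Theorem 9.

## Appendix A. Proof of Lemma 3

Let $F$ be the odd function on $\mathbb Z_{2s}$ that equals $1$ on $\{1,\dots,s-1\}$. Fourier inversion gives
$$F(x)=\sum_{\substack{0<\alpha<2s\\ \alpha\text{ odd}}}c_\alpha\sin\frac{\pi\alpha x}s,\qquad c_\alpha=\frac1s\cot\frac{\pi\alpha}{2s},$$
and $L:=\sum_\alpha|c_\alpha|\le C\log s$.

Sample $\alpha$ with probability $|c_\alpha|/L$. The random function $L\,\mathrm{sign}(c_\alpha)\sin(\pi\alpha x/s)$ has mean $F$ and is bounded by $L$. By Hoeffding's inequality and a union bound, some average $\widetilde F$ of $C\eta^{-2}\log^3s$ samples is uniformly within $\eta$ of $F$. Take $S(x,y)=\widetilde F(y-x)$. ∎

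## Appendix B. Proof of Proposition 4

**Order and margins.** For $k<l$, the entries of $\mathbf M^0$ lie in $[B-3,B-1]$. For $k=l$ and $x<y$, they lie in $[\frac32\Delta,\frac52\Delta]$. Except with probability $n^{-4}$, we have
$$\|g_k\|^2,\|f_k\|^2\in[\rho/2,2\rho],\qquad b|\langle z_i,f_k\rangle|\le\Delta/4\qquad\text{for all }i,k.\tag{2}$$
Then $|X_{ij}-X_{ji}|\le33\Delta<1$. So the entries of $\mathbf M$ with $k<l$ lie in $[B-4,B]\subseteq[\Delta,B]$.

Within a group, the mask contributes at most $\Delta/2$ in absolute value. The term $a(u_iv_j-u_jv_i)\|g_k\|^2$ is either zero or at least $4\Delta$ in absolute value. In the first case $\mathbf M^0$ decides the sign, and in the second case this term does. In both cases $\Delta\le|M_{ij}|\le B$, and the sign follows the planted order.

**Incoherence.** The columns of $\mathbf M^0$ lie in the span of the functions $\chi_\alpha(k)$ used by $S^{\rm out}$ and the functions $\chi_{\pm\beta}(k)\chi_\gamma(x)$ with $\gamma$ used by $S^{\rm in}$. These are orthogonal, have modulus one, and form a conjugation-closed set. They therefore define a real space $V_0$ with $\mathrm{lev}(V_0)=\dim V_0\le C\ell^5\le\rho$.

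**Lemma 10** *Let $\dim V\le4\rho$, $\mathrm{lev}(V)\le\lambda\rho$ and $D\ge500\rho$. Let $T_1$, and optionally $T_2$, be isometries $\mathbb R^D\to\mathbb R^n$ with orthogonal ranges and $\|T_j^\top e_i\|^2\le2D/n$. Let $\Gamma$ be a $D\times\rho$ standard Gaussian matrix, and let $Z=[T_1\Gamma,T_2\Gamma]$. Except with probability $Cne^{-c\rho}$,*
$$\mathrm{lev}(V+\mathrm{col}\,Z)\le(64+2\lambda)\rho.$$

**Proof** Let $\Pi$ project onto $V^\perp$, and let $U=\{y:T_jy\perp V\text{ for all }j\}$. Then $\dim U\ge D-8\rho\ge D/2$. Projecting further onto $\bigoplus_jT_jU\subseteq V^\perp$ and applying (F1) gives
$$\sigma_{\min}(\Pi Z)\ge\sigma_{\min}(\Pi_U\Gamma)\ge\sqrt D/2.$$
Also $\|T_j^\top\Pi e_i\|^2\le(4D+2\lambda\rho)/n$. By Gaussian norm concentration, $\|Z^\top\Pi e_i\|^2\le4\rho(4D+2\lambda\rho)/n$ for all $i$. Adding $\mathrm{col}\,Z$ to $V$ increases the squared projection of $e_i$ by at most
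$$\|Z^\top\Pi e_i\|^2/\sigma_{\min}(\Pi Z)^2\le(64+\lambda)\rho/n.\qquad∎$$

Condition on the signs. Within each group, $u$ and $v$ are orthogonal and have a common norm $\omega$, with $\omega^2\ge w/2$. Starting from $V_0$, apply Lemma 10 three times:

1. to the vectors $g_k$, with $(T_1y)_i=u_iy_{k(i)}/\omega$ and $(T_2y)_i=v_iy_{k(i)}/\omega$;
2. to the vectors $f_k$, with $(T_1y)_i=y_{k(i)}/\sqrt w$;
3. to the vectors $z_i$, with $T_1=I_n$.

The resulting space contains $\mathrm{col}\,\mathbf M$, has dimension at most $5\rho$, and satisfies $\mathrm{lev}\le456\rho\le r$.

Finally, let $y$ be orthogonal to the space obtained after the second application. Then $(\mathbf My)_j=-b\langle f_{k(j)},\sum_iy_iz_i\rangle$. These vectors almost surely span $\rho$ dimensions, so $\mathrm{rank}(\mathbf M)\ge\rho$. ∎

## Appendix C. Proof of Lemma 5

Fix an instance for which (2) and the conclusion of Proposition 4 hold. Orient a scheduled pair so that $M^0_{ij}>0$, and let $q_{ij}\in\{1,q\}$ be its probability of being kept. Put $\Psi(\zeta)=1/(1+e^\zeta)$, so that $P_{ji}=\Psi(M_{ij})$.

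We simulate the comparison as follows. If it is not kept, declare $i$ the winner. If it is kept, add $M^0_{ij}$ to the difference of the two readings, and add an independent imaginary Gaussian, to obtain
$$\zeta=M_{ij}+\sqrt2\,\sigma(Z+\mathrm iZ'),\qquad Z,Z'\text{ independent }\mathcal N(0,1).$$
Declare $j$ the winner with probability $\mathrm{Re}\,\Psi(\zeta)/q_{ij}$, clipped to $[0,1]$.

The event $|\zeta-M_{ij}|\le1$ fails with probability $e^{-1/(4\sigma^2)}=e^{-6\ell}$. On this event $\mathrm{Re}\,e^\zeta>0$, and $\mathrm{Re}\,\zeta\ge B-5$ for pairs in different groups. Hence
$$0<\mathrm{Re}\,\Psi(\zeta)\le\min\{1,e^{-\mathrm{Re}\,\zeta}\}\le q_{ij},$$
so no clipping occurs.

Conditionally on the event, $\zeta-M_{ij}$ is rotation invariant, and $\Psi$ is analytic on the disc. By the mean value property, $\mathrm{Re}\,\Psi(\zeta)$ has conditional mean exactly $P_{ji}$. The simulated data are therefore within total variation $e^{3\ell}e^{-6\ell}\le n^{-3}$ of real comparisons.

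Run the algorithm on the simulated data. The excluded instances add at most $n^{-3}$ to its error. ∎

## Appendix D. Proof of Theorem 6

**Lemma 11** *Let $C\ell/p\le K\le e^{10\ell}$, and put $\eta=C\sqrt{\ell/(pK)}$. A measurement with $K$ comparisons has an event of probability at least $1-e^{-20\ell}$, conditionally on which its error is bounded by $\eta$ and has mean at most $\eta/n$ in absolute value.*

**Proof** Let $S\sim\mathrm{Bin}(K,P)$. From $H_s=\int_0^1\frac{1-x^s}{1-x}dx$ we get $\mathbb EH_S=H_K-\sum_{j\le K}(1-P)^j/j$. Thus
$$\mathbb E[H_S-H_{K-S}]=\sum_{j\le K}\frac{P^j-(1-P)^j}j,$$
which is within $2e^{-pK}/p$ of $\log\frac P{1-P}$.

By Chernoff's bound, except with probability $e^{-20\ell}$, both $S$ and $K-S$ are within a factor $1\pm C\sqrt{\ell/(pK)}$ of their means. Since $H_s=\log s+\text{const}+O(1/s)$, this bounds the error by $\eta$. The measurement never exceeds $11\ell$ in absolute value, so conditioning shifts its mean by at most $22\ell e^{-20\ell}$. The two biases together are below $e^{-6\ell}\le\eta/n$. ∎

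**Correctness of Step 3.** Condition on the anchors and on all the events of Lemma 11. The measurement errors remain independent. Let $\eta_0,\eta_1,\eta_2$ be the error bounds for $K_0,K_1,K_2$, and put $\delta=C/\sqrt{C_1}$. Then
$$\eta_0\le\frac{\delta\Delta}{\sqrt r},\qquad\eta_1,\eta_2\le\delta\Delta,\qquad\eta_1\eta_2\le\frac{\delta^2\Delta^2}{\sqrt r}.\tag{3}$$

Write $M_{ij}=\phi_i^\top\Omega\phi_j$, where $\frac1n\sum_i\phi_i\phi_i^\top=I$ and $\|\phi_i\|^2\le r$. By (F3), except with probability $n^{-5}$ over the anchors, every $\phi_i$ equals $h^{-1/2}\sum_s\alpha_{is}\phi_{i_s}$ for some $\alpha_i$ with $\|\alpha_i\|^2\le2r$. With $A=(M_{i_si_{s'}}/h)_{s,s'}$, we obtain
$$M_{ij}=\alpha_i^\top A\alpha_j,\qquad\widehat A=A+E,\qquad\widehat x_i=A^\top\alpha_i+\varepsilon_i,\qquad\widehat y_j=A\alpha_j+\varepsilon'_j,$$
where $E$, $\varepsilon_i$ and $\varepsilon'_j$ are independent errors.

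By (F2), $\|E\|\le C\eta_0/\sqrt h+\eta_0/n\le\tau$ when $\delta$ is small. Since $\|W\|\le1/\tau$ and $W\widehat A$, $\widehat AW$ are orthogonal projections, we have $\|WA\|,\|AW\|\le2$. Moreover,
$$AWA-A=(\widehat AW\widehat A-\widehat A)-EW\widehat A-\widehat AWE+EWE+E$$
has norm at most $5\tau$.

For any $y$ independent of $\varepsilon_i$, Hoeffding's inequality gives, except with probability $n^{-6}$,
$$|\langle y,\varepsilon_i\rangle|\le\eta_1\|y\|\big(C\sqrt{\ell/h}+1/n\big)\le C\eta_1\|y\|/\sqrt r.$$
The same holds for $\varepsilon_j'$ with $\eta_2$, and $\|\varepsilon'_j\|\le\eta_2$. Now
$$\widehat x_i^\top W\widehat y_j-M_{ij}=\alpha_i^\top(AWA-A)\alpha_j+\varepsilon_i^\top WA\alpha_j+\alpha_i^\top AW\varepsilon_j'+\varepsilon_i^\top W\varepsilon_j'.$$
The four terms are bounded by $10r\tau=\Delta/4$, $C\eta_1$, $C\eta_2$ and $C\eta_1\eta_2/(\tau\sqrt r)$. By (3), their sum is less than $\Delta$ once $C_1$ is large. A union bound shows that all declarations are correct with probability at least $1-n^{-3}$.

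**Correctness of Step 2.** Since $|P_{ij}-\frac12|\ge\Delta/5$, the same conclusion follows from Hoeffding's inequality.

**Ranking error.** Suppose all declarations are correct. A pair $i\succ i'$ is ranked correctly whenever some pivot $j$ satisfies $i\succ j\succeq i'$. At rank distance $d$, no such pivot exists with probability at most $(1-|Q|/n)^d$. So the expected number of pairs without such a pivot is at most $n(n-|Q|)/|Q|$.

This is zero if $|Q|=n$. Otherwise it is at most a fraction $2/|Q|\le\epsilon/2$ of all pairs. The failure event adds $n^{-3}\le\epsilon/2$.

**Cost.** Step 2 costs at most $C\ell nJ/\Delta^2$. Step 3 costs at most
$$h^2K_0+nhK_1+|Q|hK_2\le\frac{C\ell^3}{p\Delta^2}\big(r^3+nr+\sqrt{nJr^3}\big).$$
Step 3 is used only when $\sqrt{nJr^3}\le nJ$, and then $r^3\le\sqrt{nJr^3}$. ∎

## Appendix E. Proof of Theorem 7

The following lemma describes the effect of the mask. However the comparisons of an item are allocated, they cannot concentrate information in one direction.

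**Lemma 12** *Fix weights $\lambda_l\ge0$ on at least $\rho$ groups, with sum $L$. Except with probability $Ce^{-c\rho}$ over the vectors $(g_l,f_l)$, every $y\in\mathbb R^\rho$ satisfies*
$$\min_z\Big\{\|z\|^2+\sum_l\lambda_l\big(a\langle g_l,y\rangle+b\langle f_l,z\rangle\big)^2\Big\}\le Ca^2(b^{-2}+L)\|y\|^2.$$

**Proof** Call the $\lceil\rho/4\rceil$ largest weights heavy. Let $\Gamma$ and $F$ have the corresponding $g_l$ and $f_l$ as rows. By (F1), $\|\Gamma\|\le2\sqrt\rho$, and $F$ has a right inverse $F^+$ of norm at most $4/\sqrt\rho$. The choice $z=-(a/b)F^+\Gamma y$ cancels every heavy term and has $\|z\|\le8(a/b)\|y\|$.

The other weights are at most $4L/\rho$. By (F1), the matrix with the remaining rows $\sqrt{\lambda_l}(g_l,f_l)$ has norm at most $7\sqrt L$. Apply it to the vector $(ay,bz)$, whose norm is at most $9a\|y\|$. ∎

**Proof of Part 1.** Let $G$ be the largest power of two not exceeding $J/64$, so that $\epsilon\le1/(64G)$. Use Family I, and assign items to positions by a uniformly random bijection.

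Suppose an algorithm has error at most $\epsilon$ with $N\le c_1\Phi/(\ell^2\Delta^2)$ comparisons. The constants $C$ below do not depend on $c_1$. Put
$$D=\frac{2N}n,\qquad\nu_0=\frac{\ell\Delta^2D}G,\qquad\nu=\frac{\ell\Delta^2qD}\rho.$$
Considering $r\le G$ and $r>G$ separately shows that $\Phi\le C\min\{nG,\ n\rho(1+\sqrt{\rho/w})/p\}$. Therefore
$$\nu_0\le Cc_1,\qquad\nu\le\frac{Cc_1}\ell\big(1+\sqrt{\rho/w}\big).\tag{4}$$

*Claim.* If $c_1$ is small, then in the Gaussian experiment every guess of a given couple's sign is wrong with probability at least $\frac14$.

*Step 1: Reveal side information.* Fix a couple $\{i,i'\}$ in group $k$, with sign $\xi$, and write $g=g_k$. Reveal the design, the kept set, and every random ingredient of (1) except $\xi,g,z_i,z_{i'}$. Readings $X_{jj'}$ with both indices outside group $k$ now have known means. The others fall into four types.

| Type | Condition | Unknown part of the mean | Expected count |
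|---|---|---|---|
| 1 | $j\in\{i,i'\}$, $j'$ in group $k$ | $\pm a\xi\Vert g\Vert^2+b\langle z_j,f_k\rangle$ | $\le2D/G$ |
| 2 | $j\in\{i,i'\}$, $j'$ in group $l\ne k$ | $\pm a\xi\langle g,g_l\rangle+b\langle z_j,f_l\rangle$ | $\le2qD$ |
| 3 | $j\notin\{i,i'\}$, both in group $k$ | $\pm a\Vert g\Vert^2$ | $\le wD/G$ |
| 4 | $j\notin\{i,i'\}$, exactly one in group $k$ | $\pm a\langle g,g_l\rangle$ | $\le2qwD$ |

The signs $\pm$ are known. The bounds on the counts hold because each scheduled pair occupies a uniformly random pair of positions.

For $j\in\{i,i'\}$, let $\lambda_l^{(j)}$ be $\sigma^{-2}$ times the number of type 2 readings of $j$ against group $l$. These weights are independent of all the Gaussian vectors. With probability at least $0.95$, the revealed information has three properties:

- each count is at most $100$ times its tabulated bound;
- all revealed $g_l$ and $f_l$ have squared norm at most $2\rho$;
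- Lemma 12 holds for both sets of weights.

Condition on such information. We bound the total variation distance between the data laws for $\xi=1$ and $\xi=-1$.

*Step 2: Remove type 1.* The means of type 1 readings have second moment at most $C\Delta^2$. Replace them by zero. By convexity, under either hypothesis this changes the data law by KL divergence at most $C\nu_0$.

*Step 3: The case $w\ge\rho$.* Reveal $g,z_i,z_{i'}$ as well. Only type 2 readings still depend on $\xi$. Each contributes $2a^2\langle g,g_l\rangle^2/\sigma^2$ to the divergence between the hypotheses. The expected total is at most $C\nu$, which is at most $Cc_1$ by (4).

*Step 4: The case $w<\rho$.* Replace $\|g\|^2$ by $\rho$ in the type 3 readings. Since $\mathrm{Var}\|g\|^2=2\rho$, this costs KL divergence at most $C(w/\rho)\nu_0\le C\nu_0$. These readings now carry no information.

The type 4 readings form a linear Gaussian regression for $g$, and their law does not depend on $\xi$. Their Fisher information matrix $\mathcal I_4$ satisfies
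$$\mathrm{tr}\,\mathcal I_4\le C\,qwD\,a^2\rho/\sigma^2\le Cw\nu.$$
Given these readings, $g\sim\mathcal N(\widehat g,\Sigma)$ with $\Sigma=(I+\mathcal I_4)^{-1}$, and
$$\mathbb E\|\widehat g\|^2=\mathrm{tr}(I-\Sigma)\le Cw\nu.\tag{5}$$

Write the vector of type 2 readings as $\xi Rg+\mathcal N(0,\Sigma_0)$, where the noise includes the masks from $z_i$ and $z_{i'}$. This noise is independent of $g$ and of the type 4 readings. Use the identity
$$x^\top(I+FF^\top)^{-1}x=\min_z\{\|z\|^2+\|x+Fz\|^2\}.$$
It shows that $y^\top R^\top\Sigma_0^{-1}Ry$ is the sum of the two minima in Lemma 12, for the weights $\lambda^{(i)}$ and $\lambda^{(i')}$. Hence
$$\|R^\top\Sigma_0^{-1}R\|\le Ca^2\big(b^{-2}+qD/\sigma^2\big)\le C(\ell+\nu)/\rho.\tag{6}$$

Given the type 4 readings, the type 2 readings have law $\mathcal N(\xi R\widehat g,\ \Sigma_0+R\Sigma R^\top)$. By (5) and (6), the divergence between the hypotheses is at most
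$$2\,\mathbb E\big[\widehat g^\top R^\top\Sigma_0^{-1}R\,\widehat g\big]\le C(\ell+\nu)\frac{w\nu}\rho.$$
In this case (4) gives $\nu\le(Cc_1/\ell)\sqrt{\rho/w}$, so the divergence is at most $Cc_1$.

In both cases, Pinsker's inequality and the triangle inequality bound the average total variation distance by $0.05+C\sqrt{c_1}$. This is at most $\frac12$ for small $c_1$, which proves the claim.

*Step 5: From signs to rankings.* Given a ranking, guess $u_i=1$ exactly when $i$ is in the top half of its group. Let $m_k$ be the number of items with $u_i=1$ in the bottom half of group $k$. The signs are balanced, so the top half contains $m_k$ items with $u_i=-1$. These two sets create $m_k^2$ misordered pairs.

The claim gives $\mathbb E[2m_k]\ge w/4$. By Jensen's inequality, the expected error is at least
$$\frac{Gw^2/64}{\binom n2}\ge\frac1{32G}>\epsilon+2n^{-3}.$$
This contradicts Lemma 5.

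**Proof of Part 2.** Use the same instance. Suppose the algorithm uses at most $c_1nJ$ distinct pairs and $N\le c_1n\min\{r,J\}/(\ell p\Delta^2)$ comparisons. A type 1 reading then exists with probability at most $Cc_1$, so Step 2 is unnecessary. Also $\nu\le Cc_1$, so the argument of Step 3 proves the claim for every $w$. Step 5 gives the contradiction. ∎

## Appendix F. Proof of Theorem 9

We show that information decays along a tree, in the spirit of Evans et al. (2000). Use Family II, so that $G=n/2$ and $\rho\asymp r$. Suppose that $mK\le c_1nr^{2-1/t}/(\ell p\Delta^2)$. Fix a group $k$. We show that every guess of $\xi_k$ in the Gaussian experiment is wrong with probability at least $\frac14$.

**The neighborhood is a tree.** Form the multigraph on groups with one edge for each sampled pair. Put $d=4m/(n-1)$, so that $d\le r^5$ for small $c_1$. Any $s$ specified pairs are all sampled with probability at most $(d/2n)^s$, and each group belongs to at most $2n$ pairs.

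Suppose the ball of radius $t$ around $k$ is not a tree. Then for some $s\le2t+1$ it contains a path from $k$ with $s$ vertices, together with an extra edge from the last vertex to a vertex of the path. This has probability at most
$$\sum_{s\le2t+1}4s\,(2n)^{s-1}\Big(\frac d{2n}\Big)^s\le\frac{Ct^2r^{15t}}n=o(1).$$

**Side information.** Reveal the multigraph, the kept set, all $f_l$ and $z_i$, all norms $\|g_l\|$, and all signs except $\xi_k$. Also reveal the directions $\theta_l=g_l/\|g_l\|$ of the groups at distance at least $t$ from $k$. Discard the event, of probability $o(1)$, that the ball is not a tree or some $\|g_l\|^2>2\rho$. The unrevealed directions are independent and uniform.

For each sampled pair, at most one of $u_iv_j$ and $u_jv_i$ is nonzero. So the readings on a tree edge $e=(l,l')$ reduce to the sufficient statistic
$$Y_e=\pm\sqrt{\rho\lambda_e}\,\langle\theta_l,\theta_{l'}\rangle+\mathcal N(0,1),\qquad0\le\lambda_e\le CK_e\ell\Delta^2/\rho,$$
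where $K_e$ is the number of kept comparisons on $e$. The sign is known, except that it equals $\xi_k$ on edges at item $(k,1)$. Readings outside the tree have known means.

**Information recursion.** Fix $\xi_k$. For a vertex $l$ of depth less than $t$, let $\mathcal T_l$ consist of the statistics below $l$ and the directions of its descendants at depth $t$. Put $I_l=I(\theta_l;\mathcal T_l)$. The branches at $l$ are independent given $\theta_l$, so $I_l$ is at most the sum of the informations they carry about $\theta_l$.

A child $l'$ at depth $t$ contributes $I(\theta_l;Y_e\mid\theta_{l'})\le\lambda_e/2$.

For any other child $l'$, the data $\mathcal T_{l'}$ are independent of $\theta_l$, so the contribution is $I(\theta_l;Y_e\mid\mathcal T_{l'})$. This is at most the expected divergence of the law of $Y_e$ given $(\theta_l,\mathcal T_{l'})$ from any fixed law. Use the law of $Y_e$ when $\theta_{l'}$ is uniform, which does not depend on $\theta_l$.

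Couple the posterior of $\theta_{l'}$ given $\mathcal T_{l'}$ with the uniform law, as in (F4). Convexity bounds the contribution by
$$\frac{\rho\lambda_e}2\,\mathbb E\langle\theta_l,\theta'-\theta\rangle^2=\frac{\lambda_e}2\,\mathbb E\|\theta'-\theta\|^2\le\frac{\lambda_e}{\rho-2}\,I_{l'}.$$

Iterating gives
$$I_k\le\rho\sum_{\text{paths}}\ \prod_{e\in\text{path}}\frac{\lambda_e}{\rho-2},$$
where the sum is over paths of length $t$ from $k$. The expected number of such paths is at most $d^t$, and the counts $K_e$ are independent with mean $qK$. Hence, off the discarded event,
$$\mathbb EI_k\le\rho\Big(\frac{C\,d\,qK\ell\Delta^2}{\rho^2}\Big)^t\le\rho\,\big(Cc_1r^{-1/t}\big)^t\le Cc_1.$$

**The sign at the root.** Split $\mathcal T_k$ into the data $\mathcal T'$ reached through item $(k,1)$ and the data $\mathcal T''$ reached through item $(k,2)$. Neither marginal law depends on $\xi_k$, because $\theta_k$ is symmetric.

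For each value of $\xi_k$, the two parts are independent given $\theta_k$, so $I(\mathcal T';\mathcal T'')\le I_k$. By Pinsker's inequality, both joint laws are on average within $C\sqrt{c_1}$ of the same product law in total variation. For small $c_1$, every guess of $\xi_k$ is therefore wrong with probability at least $\frac14$.

Summing over the $n/2$ groups, the expected error is at least $(n/8)/\binom n2>\frac1{8n}+2n^{-3}$. This contradicts Lemma 5. ∎
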